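# A SHORT CONVERGENCE PROOF FOR DESCENT METHODS FOR THE MINTY VARIATIONAL INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mastroeni proved the convergence of exact and inexact line-search methods that minimize a regularized gap function of the Minty variational inequality. We derive both results from one elementary inequality, obtained by sliding a segment along itself. Neither the gap function nor the operator is differentiated. We assume that the feasible set is compact and convex, the operator is continuous and strongly monotone, the regularizing term is smooth, translation invariant and zero to first order on the diagonal, and the subproblem defining the gap function has a unique solution. For the inexact method, the sufficient-decrease parameter must be smaller than the modulus of monotonicity. Mastroeni's hypotheses imply these assumptions.

**Key words:** Minty variational inequality, gap function, line search, strong monotonicity.

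## 1 INTRODUCTION

Given a set $K\subseteq\mathbb R^n$ and an operator $F:K\to\mathbb R^n$, the variational inequality of Minty (1962) is the problem

$$\text{find } x^*\in K \text{ such that } \langle F(y),y-x^*\rangle\ge 0,\quad \forall y\in K. \tag{$VI^*$}$$

Fukushima (1992) and Zhu and Marcotte (1994) solved the classical variational inequality by descent on a regularized gap function. Mastroeni (1999, 2005) carried this approach over to $VI^*$ by means of the functions

$$\phi(x,y):=\langle F(y),y-x\rangle+H(x,y),\qquad h(x):=-\min_{y\in K}\phi(x,y),$$

where $H$ is a regularizing term. His methods move from $x$ towards the minimum point $y(x)$ of $\phi(x,\cdot)$. The main result of Mastroeni (2005), Theorem 3.2 there, is the convergence of the method with an Armijo-type line search. It assumes that $F$ is continuously differentiable and strongly monotone, together with conditions on $K$, $H$ and $\phi$ that we recall in Corollary 3.1.

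The original proof first shows that $h$ is continuously differentiable, using theorems of Bank et al (1983) and Auslender (1976). It then estimates $\langle\nabla h(x),y(x)-x\rangle$ through the optimality condition for $y(x)$ and the Jacobian of $F$. It ends with a subsequence argument in two cases, according to whether or not the step sizes tend to zero. The zeros of $h$ are identified separately, by passing through the classical variational inequality. The exact line search requires a further proof, based on the theorem of Zangwill (1969).

Related descent methods have been developed for equilibrium problems (Mastroeni (2003)) and for locally Lipschitz data (Panicucci et al (2009), Bigi et al (2016), Konnov (2018)); see Pappalardo et al (2016) for a survey. In the locally Lipschitz case, generalized derivatives of the gap function take the place of its gradient. Alshahrani (2026) gives a brief convergence proof for descent on Fukushima's gap function. It needs a Lipschitz continuous gradient, which the present hypotheses do not provide.

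Our proof rests on the inequality

$$h(x)+\phi\big(x+t(z-x),z\big)\ \ge\ \mu\,t(1-t)\|z-x\|^2,\qquad x,z\in K,\ t\in[0,1],$$

where $\mu$ is the modulus of monotonicity. Under the hypotheses of Section 2, it follows from a single application of the definition of strong monotonicity. For $t$ near $1$, it shows that a zero of $h$ is the only solution of $VI^*$. For $t$ near $0$, it shows that short steps are accepted, uniformly away from the solution. Convergence then follows by counting iterations, for both line searches at once.

We have not found this use of the inequality in the literature. The other ingredients are classical, and we prove them where they are needed:

- the continuity of $y(x)$ is a case of the maximum theorem of Berge (1963);
- passing to the limit along a segment is the device of Minty (1962);
- evaluating $\phi$ at the minimum point of a perturbed problem goes back at least to Danskin (1967);
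- deducing convergence from a uniform decrease follows the pattern of Polak (1971).

Section 2 proves the inequality and identifies the zeros of $h$. Section 3 proves convergence. Section 4 gives two examples concerning the hypotheses.

Throughout, $\|\cdot\|$ is the Euclidean norm. The operator $F$ is *strongly monotone* on $K$ with modulus $\mu>0$ if

$$\langle F(z)-F(v),z-v\rangle\ge\mu\|z-v\|^2,\quad\forall z,v\in K.$$

A function is *strictly quasi-convex* on $K$ if, at every point strictly between two distinct points of $K$, its value is less than the larger of its values at those two points.

## 2 AN INEQUALITY FOR THE GAP FUNCTION

In Lemmas 2.1 and 2.2 and Propositions 2.1 and 3.1 we assume the following hypotheses.

1. $K$ is nonempty, compact and convex.
2. For each $x\in K$, the function $\phi(x,\cdot)$ has exactly one minimum point $y(x)$ on $K$.
3. $F$ is continuous and strongly monotone on $K$, with modulus $\mu>0$.
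4. $H$ is continuously differentiable on an open set containing $K\times K$, and

$$H(x,x)=0,\qquad \nabla_yH(x,x)=0,\qquad\forall x\in K, \tag{2.1}$$

$$\nabla_xH(x,y)+\nabla_yH(x,y)=0,\qquad\forall x,y\in K. \tag{2.2}$$

Put $d(x):=y(x)-x$. Since $\phi(x,x)=0$, we have $h\ge0$ on $K$, and $d(x)=0$ implies $h(x)=0$.

**Lemma 2.1** *The functions $y(\cdot)$, $d$ and $h$ are continuous on $K$.*

**Proof:** Let $x_j\to x$ in $K$, and let $z$ be an accumulation point of $\{y(x_j)\}$. Passing to the limit in $\phi(x_j,y(x_j))\le\phi(x_j,y(x))$ gives $\phi(x,z)\le\phi(x,y(x))$, so $z=y(x)$. As $K$ is compact, $y(x_j)\to y(x)$. The continuity of $d$ and of $h(x)=-\phi(x,y(x))$ follows. □

The next lemma compares the values of $\phi$ at the endpoints of two equally long pieces of the segment $[x,z]$, one starting at $x$ and the other ending at $z$. Sliding the first piece onto the second leaves $H$ unchanged, and increases the term containing $F$.

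**Lemma 2.2** *Let $x,z\in K$, $u:=z-x$ and $t\in[0,1]$. Then*

$$h(x)+\phi(x+tu,z)\ \ge\ \mu\,t(1-t)\|u\|^2. \tag{2.3}$$

**Proof:** Put $v:=z-tu=x+(1-t)u\in K$. For $s\in[0,t]$, the points $x+su$ and $v+su$ lie in $K$, and by (2.2) the function $s\mapsto H(x+su,v+su)$ has zero derivative. Hence

$$H(x+tu,z)=H(x,v). \tag{2.4}$$

Now use $h(x)\ge-\phi(x,v)$, then (2.4), and finally strong monotonicity with $z-v=tu$:

$$h(x)+\phi(x+tu,z)\ \ge\ \phi(x+tu,z)-\phi(x,v)=(1-t)\langle F(z)-F(v),u\rangle\ \ge\ \mu\,t(1-t)\|u\|^2.$$

□

We first let $t$ tend to $1$.

**Proposition 2.1** *If $x\in K$ and $h(x)=0$, then $x$ solves $VI^*$, and there is no other solution.*

**Proof:** Let $z\in K$, $u:=z-x$ and $t\in[0,1)$. Dividing (2.3) by $1-t$ and using (2.4), we get

$$\langle F(z),u\rangle+\frac{H(x,x+(1-t)u)}{1-t}\ \ge\ \mu t\|u\|^2.$$

By (2.1), the fraction tends to $0$ as $t\to1$. Thus

$$\langle F(z),z-x\rangle\ge\mu\|z-x\|^2,\quad\forall z\in K, \tag{2.5}$$

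so $x$ solves $VI^*$. If $x'$ is any solution and $z:=(x+x')/2$, then $\langle F(z),z-x\rangle=-\langle F(z),z-x'\rangle\le0$. By (2.5), $z=x$, that is, $x'=x$. □

## 3 CONVERGENCE OF THE EXACT AND INEXACT METHODS

We now use (2.3) for small $t$.

**Proposition 3.1** *Let $0<\sigma<\mu$ and $\delta>0$. There is $\tau\in(0,1]$ such that*

$$h(x)-h(x+td(x))\ \ge\ \sigma t\|d(x)\|^2$$

*for all $t\in[0,\tau]$ and all $x\in K$ with $\|d(x)\|\ge\delta$.*

**Proof:** Let $L$ be the maximum of $\|\nabla_x\phi(x,y)\|=\|\nabla_xH(x,y)-F(y)\|$ on $K\times K$. Since $K$ is convex, $\phi(\cdot,z)$ is $L$-Lipschitz on $K$ for every $z\in K$.

For $x\in K$ and $t\in[0,1]$, put $w:=x+td(x)\in K$ and $z:=y(w)$. The points $x+t(z-x)$ and $w$ differ by $t(z-y(x))$, and $\phi(w,z)=-h(w)$. Therefore

$$\phi(x+t(z-x),z)\le-h(w)+Lt\|z-y(x)\|.$$

Inserting this in (2.3) gives

$$h(x)-h(w)\ \ge\ t\,r(x,t),\qquad r(x,t):=\mu(1-t)\|y(w)-x\|^2-L\|y(w)-y(x)\|. \tag{3.1}$$

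By Lemma 2.1, $r$ is continuous, hence uniformly continuous, on the compact set $K\times[0,1]$. Moreover $r(x,0)=\mu\|d(x)\|^2$. So there is $\tau\in(0,1]$ such that

$$r(x,t)\ge\mu\|d(x)\|^2-(\mu-\sigma)\delta^2,\quad\forall x\in K,\ \forall t\in[0,\tau].$$

When $\|d(x)\|\ge\delta$, the right-hand side is at least $\sigma\|d(x)\|^2$. □

The following two algorithms are those of Mastroeni (1999, 2005). We omit his tolerance test on $\|x_{k+1}-x_k\|$, which only truncates the sequence whose convergence is asserted.

**Algorithm 1** (exact line search).

**Step 1.** Choose $x_0\in K$ and set $k=0$.

**Step 2.** Stop if $h(x_k)=0$. Otherwise set $d_k:=d(x_k)$.

**Step 3.** Choose $\alpha_k$ minimizing $t\mapsto h(x_k+td_k)$ on $[0,1]$. Set $x_{k+1}:=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 2.

**Algorithm 2** (inexact line search). Fix $\beta\in(0,1)$ and $\sigma>0$. Proceed as in Algorithm 1, but take for $\alpha_k$ the first number $t$ in the list $1,\beta,\beta^2,\dots$ that satisfies

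$$h(x_k)-h(x_k+td_k)\ \ge\ \sigma t\|d_k\|^2. \tag{3.2}$$

**Theorem 3.1** *Assume hypotheses 1–4. Then $VI^*$ has a unique solution $x^*$. For every $x_0\in K$, Algorithm 1 and, if $\sigma<\mu$, Algorithm 2 are well defined. Their iterates belong to $K$, and either stop at $x^*$ or converge to $x^*$.*

**Proof:** The iterates stay in $K$ by convexity. The minimum in Algorithm 1 exists because $h$ is continuous. The search in Algorithm 2 is finite by Proposition 3.1 with $\delta=\|d_k\|$, which is positive when $h(x_k)\ne0$. In both cases $\{h(x_k)\}$ is nonincreasing. If the algorithm stops, Proposition 2.1 gives the conclusion, so suppose that it does not.

For Algorithm 1, fix any $\sigma\in(0,\mu)$ and $\beta\in(0,1)$. Given $\delta>0$, take $\tau$ from Proposition 3.1 and a positive integer $m$ with $\beta^m\le\tau$. Whenever $\|d_k\|\ge\delta$, the step $t=\beta^m$ satisfies (3.2). Algorithm 2 then accepts some $\alpha_k\ge\beta^m$, while Algorithm 1 decreases $h$ at least as much as the step $\beta^m$ does. In both cases,

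$$h(x_k)-h(x_{k+1})\ \ge\ \sigma\beta^m\delta^2.$$

Since $h\ge0$, this can happen for only finitely many $k$. As $\delta$ was arbitrary, $d_k\to0$.

By Lemma 2.1, every accumulation point $\bar x$ of $\{x_k\}$ satisfies $d(\bar x)=0$, and hence $h(\bar x)=0$. By Proposition 2.1, $\bar x$ is the unique solution of $VI^*$. Since $K$ is compact, such a point exists and the whole sequence converges to it. □

Both convergence theorems of Mastroeni (2005) are special cases.

**Corollary 3.1** *Let $K$ be nonempty, compact and convex, and let $F$ be continuously differentiable on an open set containing $K$. Let $H$ be nonnegative on $K\times K$ and satisfy hypothesis 4, and let $\phi(x,\cdot)$ be strictly quasi-convex on $K$ for each $x\in K$. Then the conclusions of Theorem 3.1 hold:*

*(i) for Algorithm 2, if $F$ is strongly monotone on $K$ with modulus $\mu$ and $\sigma<\mu/2$* (Mastroeni (2005), Theorem 3.2);

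*(ii) for Algorithm 1, if $\nabla F(y)$ is positive definite for every $y\in K$* (Mastroeni (2005), Theorem 3.1).

**Proof:** The continuous function $\phi(x,\cdot)$ attains its minimum on $K$. It does so at only one point, since the midpoint of two minimum points would give a smaller value. Thus hypothesis 2 holds, and (i) follows.

In case (ii), the number $\mu:=\min\{\langle\nabla F(y)e,e\rangle: y\in K,\ \|e\|=1\}$ is positive by compactness. For $z,v\in K$,

$$\langle F(z)-F(v),z-v\rangle=\int_0^1\langle\nabla F(v+s(z-v))(z-v),z-v\rangle\,ds\ \ge\ \mu\|z-v\|^2,$$

so hypothesis 3 holds as well. □

## 4 TWO EXAMPLES ON THE HYPOTHESES

Theorem 3.1 allows every $\sigma<\mu$. This range is already implicit in the last step of Mastroeni's proof, and it appears in Konnov (2018) for the gap function of the classical problem. It cannot be enlarged.

**Example 4.1** Let $K=[-1,1]$, $F(y)=\mu y$ and $H=0$. Then $y(x)=x/2$ and $h(x)=\mu x^2/4$, so

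$$h(x)-h(x+td(x))=\mu t\,(1-t/4)\,|d(x)|^2.$$

If $\sigma\ge\mu$ and $x_k\ne0$, no $t\in(0,1]$ satisfies (3.2).

The theorem also covers operators that are not locally Lipschitz.

**Example 4.2** Let $K=[0,1]$, $F(y)=y+\sqrt y$ and $H=0$. The operator is continuous and strongly monotone with modulus $1$. For each $x\in K$, the function

$$\phi(x,y)=y^2+y^{3/2}-xy-x\sqrt y$$

is strictly convex in $y$. Hence hypotheses 1–4 hold, although $F$ is not Lipschitz on any neighbourhood in $K$ of the solution $x^*=0$.

## 5 CONCLUDING REMARKS

Inequality (2.3) does the work of three parts of the original analysis: the differentiability theorem for $h$, the estimate of its gradient through $\nabla F$, and the passage through the classical variational inequality. Because Proposition 3.1 is uniform in $x$, no case distinction on the step sizes is needed, and the exact line search needs no separate convergence theorem. The proof also yields the existence of the solution and the finiteness of the backtracking, and it never uses the sign of $H$.

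The uniqueness of $y(x)$ enters only through Lemma 2.1. We have not examined how far it can be relaxed. Since $\tau$ is obtained by compactness, the argument gives no rate of convergence.
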